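# A short proof of the linear convergence of the distributed Douglas–Rachford splitting method for weakly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Xie, Cai and Han studied the distributed Douglas–Rachford splitting method (DDRSM) for linearly constrained multi-block weakly convex problems and stated that it converges linearly under an error bound. We give a short, self-contained proof in which two elementary inequalities and one induction yield both convergence and the rate. Their statement is false as printed, because it omits four conditions that their argument uses, and we give a counterexample for each omission. With these conditions restored, we obtain all of their conclusions on a larger range of parameters.

**Keywords:** multi-block problems, weak convexity, Douglas–Rachford splitting, error bound, linear convergence

**MSC:** 90C26, 90C30, 65K10

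## 1 Introduction

This paper concerns the separable problem

$$
\min\Big\{\sum_{i=1}^m f_i(x_i)\ \Big|\ \sum_{i=1}^m A_ix_i=b,\quad x_i\in\mathcal X_i,\quad i=1,\dots,m\Big\}, \tag{1.1}
$$

with weakly convex $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$, closed convex sets $\mathcal X_i$, matrices $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. We collect the blocks into $x\in\mathbb R^n$, $A=(A_1,\dots,A_m)$, $\mathcal X=\prod_i\mathcal X_i$ and $f(x)=\sum_i f_i(x_i)$.

For $m\ge3$, Chen et al. [2] showed that the direct extension of ADMM can diverge even on convex instances. Han et al. [5] applied Douglas–Rachford splitting to the primal problem with two convex blocks, and He and Han [7] extended this approach to any number of blocks. The subproblems of the resulting method, DDRSM, are unconstrained proximal steps that can run in parallel. Its adaptive step size is of the kind used in projection and contraction methods; see Solodov and Tseng [13], He and Yuan [6] and Giselsson [4].

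Hu, Xie, Cai and Han [8] considered DDRSM for a $c_0$-weakly convex objective under an error bound of Luo–Tseng type [10] with constants $\tau,\delta$. Their main result [8, Theorems 4.1 and 4.2] allows a relaxation parameter $\rho\in(0,2)$ and a proximal parameter

$$
0<\beta<\min\Big\{\frac1{2c_0},\ \frac1{\|A\|+c_0},\ \frac2{\|A\|+2c_0\tau^2}\Big\}. \tag{1.2}
$$

It asserts that, once one residual has norm at most $\delta$, the residuals tend to zero, the distance to the solution set decreases Q-linearly, and the iterates converge R-linearly to a KKT point.

The argument in [8] uses four conditions that are missing from this statement.

- **(a)** The parameter $\rho$ is small enough that
$$
C:=(2-\rho)\Big(1-\frac{\beta\|A\|}2\Big)-2\beta c\tau^2>0,\qquad\text{where } c:=\frac{c_0}{1-2\beta c_0}. \tag{1.3}
$$
- **(b)** The last bound in (1.2) holds with the larger number $c$ in place of $c_0$, so that such a $\rho$ exists.
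- **(c)** The error bound, stated only for $x\in\mathcal X$, also applies to iterates outside $\mathcal X$.
- **(d)** The solution set is formed with the subgradients that satisfy the KKT system, rather than with all subgradients at a solution.

Section 5 shows that each omission makes the result false. We therefore prove the result with (a)–(d) restored. In fact we replace (1.2), (a) and (b) by the weaker conditions

$$
\beta c_0<1,\qquad \gamma:=(2-\rho)\Big(1-\frac{\beta\|A\|}2\Big)-\frac{2\beta c_0\tau^2}{(1-\beta c_0)^2}>0. \tag{1.4}
$$

They are weaker because $(1-\beta c_0)^2>1-2\beta c_0$, which gives $\gamma>C$.

The only earlier analysis of weakly convex DDRSM known to us is that of [8]. We keep its cross-term inequality, which we prove afresh, and its comparison with a nearest solution. The rest is simplified in three ways.

1. One symmetric identity replaces the two-sided estimates of the step size and of its numerator.
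2. The Lipschitz bound for the proximal map replaces the computation with the auxiliary constant $c$. The same bound identifies the limit.
3. A geometric series replaces the two-sided comparison of steps with residuals and the finite-length argument built on it.

We also close a gap. The error bound is invoked in [8] at all later iterates, although only one residual is known to be small. Our induction justifies this with no further hypothesis.

Several ideas come from fixed-point theory. The geometric-series argument appears in Phan [11, Proposition 2.11]. Luke, Thao and Tam [9] developed the principle that an error bound can compensate for a small amount of expansiveness. The closest general result is that of Alcantara [1, Proposition 3.4]. It assumes an inequality like our Lemma 4.2 and a condition of the same shape as (1.4), and treats starting points sufficiently near a given solution. We invoke none of these results.

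Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the convergence proof, Section 5 the counterexamples, and Section 6 a brief conclusion.

## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the spectral norm. For a nonempty closed convex set $\mathcal X$, we write $P_{\mathcal X}$ for the projection and $\mathcal N_{\mathcal X}$ for the normal cone, which is empty outside $\mathcal X$. Recall that $\mathcal N_{\mathcal X}$ is monotone, and that $y=P_{\mathcal X}(v)$ if and only if $v-y\in\mathcal N_{\mathcal X}(y)$.

**Definition 2.1.** A proper lower semicontinuous function $f$ is *$c_0$-weakly convex*, with $c_0\ge0$, if $g=f+\frac{c_0}2\|\cdot\|^2$ is convex.

The limiting subdifferential of such a function is $\partial f(x)=\partial g(x)-c_0x$, where $\partial g$ is the convex subdifferential [12, Exercise 8.8 and Proposition 8.12]. The following facts about $\operatorname{prox}_{\beta f}(z)=\operatorname{argmin}_y\{f(y)+\frac1{2\beta}\|y-z\|^2\}$ are standard.

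**Lemma 2.1.** *Let $f$ be $c_0$-weakly convex, $\beta>0$ and $\beta c_0<1$. Every $z\in\mathbb R^n$ has a unique decomposition $z=x+\beta\xi$ with $\xi\in\partial f(x)$, and $x=\operatorname{prox}_{\beta f}(z)$. Any two such decompositions satisfy*

$$
\|x-x'\|\le\frac{\|z-z'\|}{1-\beta c_0},\qquad \beta\langle x-x',\xi-\xi'\rangle\ge-\kappa\|z-z'\|^2,\qquad \kappa:=\frac{\beta c_0}{(1-\beta c_0)^2}. \tag{2.1}
$$

*Proof.* The proximal problem is strongly convex, and $z-x\in\beta\partial f(x)$ characterizes its unique minimizer. Monotonicity of $\partial g$ gives $\langle x-x',\xi-\xi'\rangle\ge-c_0\|x-x'\|^2$. Hence $\langle x-x',z-z'\rangle\ge(1-\beta c_0)\|x-x'\|^2$, and the first bound follows by Cauchy–Schwarz. Substituting it into the monotonicity inequality gives the second. ∎

### 2.1 An equivalent formulation of the KKT system

The KKT system of (1.1), written in [8] as a variational inequality, is

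$$
\xi^*\in\partial f(x^*),\qquad A^\top\lambda^*-\xi^*\in\mathcal N_{\mathcal X}(x^*),\qquad Ax^*=b. \tag{2.2}
$$

Fix $\beta$ as in Lemma 2.1 and put

$$
W^*:=\{(x^*+\beta\xi^*,\lambda^*)\mid (x^*,\xi^*,\lambda^*)\text{ satisfies (2.2)}\}.
$$

Each $w\in\mathbb R^{n+l}$ is uniquely of the form $(x+\beta\xi,\lambda)$ with $\xi\in\partial f(x)$. Define the predictors

$$
\bar\lambda:=\lambda-\beta(Ax-b),\qquad \bar x:=P_{\mathcal X}\big(x-\beta(\xi-A^\top\bar\lambda)\big),
$$

and the vectors

$$
p:=x-\bar x,\qquad q:=\beta(Ax-b),\qquad r:=q-\beta Ap=\beta(A\bar x-b). \tag{2.3}
$$

The *residual* is $E(w):=(p,q)$ and the *direction* is $d(w):=(p,r)$. In [8] they are denoted by $E_\beta(x,\bar\lambda)$ and $d_\beta(x,\bar\lambda)$.

The equation $E(w)=0$ says that $Ax=b$ and $x=P_{\mathcal X}(x-\beta(\xi-A^\top\lambda))$, which is (2.2). By (2.1), $E$ is continuous. Thus $W^*=E^{-1}(0)$ is closed.

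## 3 The distributed Douglas–Rachford splitting method

We make the following assumptions on the data.

**Assumption 1.** Every $f_i$, and hence $f$, is $c_0$-weakly convex.

**Assumption 2.** Every $\mathcal X_i$ is nonempty, closed and convex.

> **Algorithm 1** (DDRSM [7, 8]). Choose $\rho\in(0,2)$ and $\beta>0$ with $\beta c_0<1$ and $\beta\|A\|<2$. Start from $x^0$, $\xi^0\in\partial f(x^0)$ and $\lambda^0$. For $k=0,1,\dots$:
>
> 1. Evaluate $E^k=(p^k,q^k)$ and $d^k=(p^k,r^k)$ at $w^k=(x^k+\beta\xi^k,\lambda^k)$ by (2.3).
> 2. Set $\varphi_k=\langle E^k,d^k\rangle$ and $\alpha_k=\varphi_k/\|d^k\|^2$.
> 3. For $i=1,\dots,m$, in parallel, set
> $$x_i^{k+1}=\operatorname{prox}_{\beta f_i}(x_i^k+\beta\xi_i^k-\rho\alpha_kp_i^k),\qquad \xi_i^{k+1}=\xi_i^k+\tfrac1\beta(x_i^k-x_i^{k+1}-\rho\alpha_kp_i^k).$$
> 4. Set $\lambda^{k+1}=\lambda^k-\rho\alpha_kr^k$.

**Remark 3.1.** By (2.3), $d^k=0$ exactly when $E^k=0$, that is, when $w^k\in W^*$. In this case we set $\alpha_k=1$, and the sequence stays constant.

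**Remark 3.2.** Lemma 2.1 gives $\xi^{k+1}\in\partial f(x^{k+1})$, so the iteration has the compact form

$$
w^{k+1}=w^k-\rho\alpha_kd^k,\qquad \alpha_k\|d^k\|^2=\varphi_k. \tag{3.1}
$$

## 4 Convergence analysis

The error bound is needed only along the sequence.

**Assumption 3** (Error bound). The set $W^*$ is nonempty, and there are $\tau,\delta>0$ such that

$$
\operatorname{dist}(w,W^*)\le\tau\|E(w)\| \tag{4.1}
$$

at every iterate $w=w^k$ with $\|E(w)\|\le\delta$.

Put $\mu:=1-\beta\|A\|/2\in(0,1]$, so that $\gamma=(2-\rho)\mu-2\kappa\tau^2$. In the next two lemmas $w$ is arbitrary, $E=E(w)$ and $d=d(w)$.

**Lemma 4.1.** *We have $\langle E,d\rangle\ge\mu\max\{\|E\|^2,\|d\|^2\}$. In particular, $\varphi_k\ge\mu\|E^k\|^2$ and $\alpha_k\ge\mu$.*

*Proof.* Since $q-r=\beta Ap$,

$$
\langle E,d\rangle=\|E\|^2-\beta\langle q,Ap\rangle=\|d\|^2+\beta\langle r,Ap\rangle .
$$

Apply $|\langle v,Ap\rangle|\le\frac12\|A\|(\|p\|^2+\|v\|^2)$ with $v=q$ and with $v=r$. ∎

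The second lemma combines the cross-term inequality of [8, Lemma 4.2] with (2.1).

**Lemma 4.2.** *Every $w^*\in W^*$ satisfies $\langle w-w^*,d\rangle\ge\langle E,d\rangle-\kappa\|w-w^*\|^2$.*

*Proof.* We have $p-\beta(\xi-A^\top\bar\lambda)\in\mathcal N_{\mathcal X}(\bar x)$ and $-\beta(\xi^*-A^\top\lambda^*)\in\mathcal N_{\mathcal X}(x^*)$. As $r=\beta A(\bar x-x^*)$, monotonicity of $\mathcal N_{\mathcal X}$ reads

$$
\langle\bar x-x^*,p\rangle+\langle\bar\lambda-\lambda^*,r\rangle\ge\beta\langle\bar x-x^*,\xi-\xi^*\rangle .
$$

Add $\beta\langle p,\xi-\xi^*\rangle$ to both sides. Since $w-E=(\bar x+\beta\xi,\bar\lambda)$, the result is

$$
\langle w-E-w^*,d\rangle\ge\beta\langle x-x^*,\xi-\xi^*\rangle .
$$

By (2.1), the right side is at least $-\kappa\|w-w^*\|^2$. ∎

**Theorem 4.1.** *Let Assumptions 1–3 and (1.4) hold, and suppose that Algorithm 1 reaches $\|E^{k_0}\|\le\delta$ for some $k_0$. Then $E^k\to0$, and $(x^k,\xi^k,\lambda^k)$ converges to a solution of (2.2).*

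*Proof.* Write $D_k=\operatorname{dist}(w^k,W^*)$, and fix $C_q\in(0,1)$ with $C_q^2\ge1-\rho\mu\gamma/\tau^2$.

Suppose that $D_k\le\tau\delta$, as is true for $k=k_0$ by (4.1). Then

$$
D_k\le\tau\|E^k\|. \tag{4.2}
$$

Indeed, this is (4.1) if $\|E^k\|\le\delta$, and otherwise $D_k\le\tau\delta<\tau\|E^k\|$.

Let $w^*$ be a point of the closed set $W^*$ nearest to $w^k$. Then

$$
\begin{aligned}
\|w^{k+1}-w^*\|^2&=D_k^2-2\rho\alpha_k\langle w^k-w^*,d^k\rangle+\rho^2\alpha_k\varphi_k&&\text{by (3.1)}\\
&\le D_k^2-\rho\alpha_k\big[(2-\rho)\varphi_k-2\kappa D_k^2\big]&&\text{by Lemma 4.2}\\
&\le D_k^2-\rho\mu\gamma\|E^k\|^2&&\text{by Lemma 4.1, (4.2), }\gamma>0\\
&\le C_q^2D_k^2&&\text{by (4.2).}
\end{aligned}\tag{4.3}
$$

This estimate and the triangle inequality through $w^*$ give

$$
D_{k+1}\le C_qD_k,\qquad \|w^{k+1}-w^k\|\le2D_k. \tag{4.4}
$$

In particular $D_{k+1}\le\tau\delta$, so (4.4) holds for all $k\ge k_0$ by induction.

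The steps are thus dominated by a convergent geometric series, and $w^k$ has a limit $w^\infty$. Since $D_k\to0$, this limit lies in $W^*$. Both assertions follow because $E$ and $(x,\xi,\lambda)$ depend continuously on $w$. ∎

The rate is already contained in (4.4). For $M\ge N\ge k_0$ and $K:=2/(1-C_q)$,

$$
\|w^M-w^\infty\|\le\sum_{k\ge M}\|w^{k+1}-w^k\|\le KD_M\le KC_q^{M-N}D_N\le KC_q^{M-N}\|w^N-w^\infty\|. \tag{4.5}
$$

This proves the second half of the main result.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, let $C_q\in(0,1)$ satisfy $C_q^2\ge1-\rho\mu\gamma/\tau^2$, and let $K=2/(1-C_q)$. For all $k\ge k_0$ and $M\ge N\ge k_0$,*

$$
\operatorname{dist}(w^{k+1},W^*)\le C_q\operatorname{dist}(w^k,W^*),\qquad \|w^M-w^\infty\|\le KC_q^{M-N}\|w^N-w^\infty\|,
$$

*where $w^\infty\in W^*$ is the limit of the iterates.*

**Remark 4.1.** The case distinction behind (4.2) is the familiar device for removing the restriction on the residual from the definition of metric subregularity; compare [3, Section 3H].

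**Remark 4.2** (Explicit constants). Theorem 4.2 also holds with $K=2\tau/\gamma$, by telescoping as in [8]. By Lemma 4.1 and (4.2), the bracket in (4.3) is at least $\gamma\varphi_k/\mu\ge\gamma\|E^k\|\|d^k\|\ge\gamma D_k\|d^k\|/\tau$. Hence

$$
\frac\gamma\tau D_k\|w^{k+1}-w^k\|\le D_k^2-D_{k+1}^2\le2D_k(D_k-D_{k+1}).
$$

Cancelling $D_k$ (the step vanishes if $D_k=0$) and summing gives (4.5) with this $K$.

The computation in [8] yields the descent coefficient $\rho C/2$, although the factor $\rho/2$ is subsequently dropped. With this factor restored, the squared rate there is $1-\rho C/(2\tau^2)$, and the prefactor is at least $4\sqrt2\,\tau/C$. Since $\gamma>C$ and $\mu>1/2$ under (1.2), our constants are at least as good.

## 5 Counterexamples

The four examples below correspond to (a)–(d) in the introduction. All have $m=l=1$, $A=0$ and $b=0$. The multiplier then plays no role, $\alpha_k=1$ and $W^*=Z^*\times\mathbb R$, where $Z^*$ is the set of points $z=x+\beta\xi$ at which $p=0$. The iteration is $z^{k+1}=z^k-\rho p^k$, and (1.2) reduces to $\beta c_0<1/2$ and $\beta c_0\tau^2<1$. In each example $x^0\in\mathcal X$, as [8] requires, and $k_0=0$.

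### 5.1 The parameter conditions

**Example 5.1** ($\rho$ must be restricted). Let $0<\beta<1/2$, $\mathcal X=[0,1]$, $f(x)=3x/\beta-x^2/2$ and $c_0=1$. Then

$$
z=(1-\beta)x+3,\qquad \bar x=P_{[0,1]}\big((1+\beta)x-3\big).
$$

So $p=x$ for $x\le2$, and $p>1$ for $x>2$. Therefore $Z^*=\{3\}$, and (4.1) holds with $\tau=1-\beta$ wherever $|p|\le\delta:=1$. Condition (1.2) is satisfied.

For $\rho=2(1-\beta)$ and $x^0=1$, however, the iterates are $x^k=(-1)^k$. Here $\gamma=0$, so the strict inequality $\gamma>0$ in (1.4) cannot be relaxed to $\gamma\ge0$.

**Example 5.2** (The range (1.2) is too large for every $\rho$). Let $\mathcal X=\mathbb R$, $\beta=2/5$, $c_0=1$ and

$$
f(x)=-\tfrac12x^2+3\max\{|x|-1,0\}^2.
$$

For $|x|\le1$ we have $z=\frac35x$ and $p=-\frac23z$. For $\pm x\ge1$ we have $p=\frac23(z\mp\frac65)$. Hence $Z^*=\{0,\pm\frac65\}$, and (4.1) holds everywhere with $\tau=3/2$. As $\beta c_0\tau^2=9/10$, condition (1.2) holds.

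From $x^0=1/3$ we get $z^0=1/5$ and $z^1=(1+\frac23\rho)/5<3/5$. Thus $D_1>D_0$ for every $\rho\in(0,2)$, contrary to [8, Theorem 4.2].

If the second term of $f$ is deleted, the same $\tau$ works and $z^k=(1+\frac23\rho)^kz^0$ diverges. That variant has a KKT point but no minimizer.

### 5.2 The formulation of the error bound

Now let $x=(u,v)$, $\mathcal X=\mathbb R\times\{0\}$ and $\beta=1$, so that $p=(\xi_1,v)$. Let $\rho\in(0,2)$ be arbitrary. Both objectives below are convex, so $c_0>0$ can be taken small enough for (1.2)–(1.4) to hold.

**Example 5.3** (An error bound on $\mathcal X$ alone is insufficient). Let $f(u,v)=\frac12(u+v)^2+\frac23|v|^{3/2}$. Then $Z^*=\{0\}$, and $\|z\|=\sqrt5\,\|p\|$ for all $x\in\mathcal X$.

Write $z=(2s,t)$, and mark the next iterate by a superscript $+$. Direct calculation gives

$$
t-s=\tfrac32v+\operatorname{sgn}(v)|v|^{1/2},\qquad s^+=(1-\tfrac\rho2)s-\tfrac\rho4v,\qquad t^+=t-\rho v.
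$$

Suppose that $|s|\le t$ and $0<t\le1/10$, as holds at $x^0=(1/10,0)$. The first identity yields $0\le v\le4t^2\le2t/5$. Consequently

$$
|s^+|\le(1-\tfrac\rho2)t+\tfrac\rho4v\le t^+,\qquad 0<(1-4\rho t)t\le t^+\le t.
$$

These relations therefore hold at every step. If $t_k\to0$, they force $t_{k+1}/t_k\to1$. So $z^k$ does not converge linearly to $0$.

**Example 5.4** (The subgradients must satisfy (2.2)). Let $f(u,v)=|u+v|$, whose only KKT point is $x^*=0$. Admitting every $\xi^*\in\partial f(0)$ replaces $Z^*=\{0\}$ by the segment $S=\{(s,s):|s|\le1\}$.

Every subgradient has the form $\xi=(s,s)$, and then $p=(s,v)$. If $\|p\|\le\delta:=1/2$, then $u=-v$ and $\operatorname{dist}(z,S)\le\|z\|=\sqrt2\,\|p\|$. So the error bound holds.

Yet $x^0=0$ and $\xi^0=(\frac12,\frac12)$ give $z^0\in S$ and $z^1=(\frac{1-\rho}2,\frac12)\notin S$. The distance to $S$ increases.

## 6 Conclusion

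Linear convergence of DDRSM for weakly convex problems reduces to the estimate (4.3), which says that each step contracts toward a nearest solution. This estimate keeps the error bound valid, makes the steps summable and gives the rate. It establishes the corrected main result of Hu, Xie, Cai and Han under the weaker condition (1.4), and convergence can fail on the boundary $\gamma=0$.
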